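# How Much of Its Environment Must a Client Reveal in One-Shot Federated Inverse Reinforcement Learning?

Claude

*Autonomous unpublished manuscript*

## Abstract

Agents that pursue one objective under different, private dynamics would like to learn a shared reward from a single upload each. This paper determines what those uploads must cost. We study tabular maximum entropy inverse reinforcement learning (IRL) with $S$ states, $A$ actions and $K$ clients. Each client knows its own transition kernel and holds $m$ demonstrations, and the kernels are drawn independently from any population with a density. For $m\to\infty$ and $\log m\ll K\ll m$, we find the exact local minimax loss on unseen environments under two budgets. One limits the upload size, and the answer is a step function, which we determine away from its jumps. The other limits the mutual information between an upload and the client's dynamics, given the reward. Both obey one rule: each reward direction that a client conveys costs $S-1$ real numbers at precision $m^{-1/2}$, as much as one row of its kernel. The threshold for matching pooled data is $S(S-1)(A-1)$ such numbers. When one action has public dynamics, this is the entire private kernel. A separate worst-case bound shows that $b$-bit uploads lose a factor $\Omega(S^2A/b)$ already when $m$ is polynomial in $SA$.

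## 1 Introduction

Robots deployed in different homes can share a goal without sharing a floor plan. Each observes an expert in its own surroundings, and the fleet wants one reward that also works in a home it has not seen. The owners want short messages that say little about where they live. Federated IRL asks whether accuracy, brevity and secrecy can be had together.

Millard and Baheri (2026) propose a one-shot scheme for this problem. Clients run maximum entropy (MaxEnt) IRL, and a server fuses the local rewards with a Wasserstein barycenter. Their guarantee assumes that every local reward is already close to the true one. Demonstrations cannot ensure this. They determine a reward only up to potential shaping, and the shaping directions depend on the dynamics that the client wishes to hide. It has remained open how well any one-shot rule can do, and what it must disclose.

We answer both questions in the tabular model with known local dynamics and many demonstrations per client. A client's knowledge amounts to $q=S(A-1)$ noisy linear equations in the reward. Each equation has $n=S-1$ coefficients that depend on the dynamics. The client could send $k$ combinations of these equations, with their $nk$ coefficients. We prove that no encoding does asymptotically better. Costs are counted in units of $\frac12\log m$ nats, the length of one real number at the client's statistical precision. The paper makes three contributions.

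1. **An exact trade-off.** For populations with a density and $\log m\ll K\ll m$, the local asymptotic minimax loss is the value of an explicit design problem (Theorem 3). A size budget $\beta$ that is not a multiple of $n$ buys $\lfloor\beta/n\rfloor$ equations. A leakage budget $\beta$ buys $\beta/n$ equations on average. When the environments differ only slightly, $k\le q$ equations give a loss of order $q/k$ times the pooled loss.
2. **A disclosure theorem without a density.** Suppose only that the population identifies the reward and that its shaping subspace has an information dimension. That dimension is the exact leakage threshold for matching pooled data asymptotically (Corollary 4).
3. **A finite-sample obstruction.** For an explicit population with discount $1/2$ and one-step demonstrations, every $b$-bit protocol has worst-case loss $\Omega\big(\frac{SA}{Km}\cdot\frac{S^2A}{b}\big)$ once $m\ge(SA)^{11}$ (Theorem 5).

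We also show that barycentric fusion of exact minimum-norm rewards can be inconsistent, although the same uploads determine the true reward (Proposition 6).

## 2 Related Work

Potential shaping is due to Ng et al. (1999). Cao et al. (2021) and Rolland et al. (2022) showed that entropy-regularized experts in different environments can remove this ambiguity. Schlaginhaufen and Kamgarpour (2024) quantified transfer through principal angles. Fast statistical rates are known for one environment (Schlaginhaufen and Kamgarpour, 2026) and for actively chosen environments (Villin et al., 2026). In these works a single learner has access to all the environments. Pan et al. (2019) showed experimentally that a trained policy can expose its training dynamics. Our disclosure bound applies to every upload rule in the one-shot model.

Estimation from compressed data has a long history (Han and Amari, 1998; Zhang et al., 2013). The closest method is that of Barnes et al. (2020) and Barnes and Özgür (2021), who bound the Fisher information of a message and then apply the van Trees inequality. We follow that outline. Their trace bounds allow a constant number of bits per parameter direction, so they do not detect the cost of a private null space. Quadratic communication bounds are known for one-round optimization (Arjevani and Shamir, 2015) and for linear systems (Dagan et al., 2019; Vempala et al., 2020). Luo and Tsitsiklis (1994) count the real-valued messages needed for data fusion. These results do not give a statistical efficiency or a bound on leakage.

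Our protocol borrows modular coding from Wyner and Ziv (1976) and coarse-to-fine localization from Cai and Wei (2024). The rank bound behind our converse is, to our knowledge, new. Its scale-by-scale counting is in the spirit of multiscale entropy arguments (Hochman, 2014) and of dimension bounds for unions of lines (Zahl, 2023), but it uses no theorem from those works. The finite-sample bound uses the direct-sum idea of information complexity (Bar-Yossef et al., 2004). Proposition 6 uses the geometry behind circumcentered projection methods (Behling et al., 2018).

## 3 Preliminaries & Problem Formulation

Logarithms are natural, and $|\cdot|$ is the Euclidean or Frobenius norm. Unless stated otherwise, $c$ and $C$ are positive constants that may depend on the model and on a bounded set of rewards, but not on $m$ or $K$.

### 3.1 Inverse Reinforcement Learning

Fix $S,A\ge2$ and a discount $\gamma\in(0,1)$, and put
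$$n=S-1,\qquad q=S(A-1),\qquad d=q+n,\qquad \sigma=m^{-1/2}.$$
An environment $P=(P^a)_{a=0}^{A-1}$ has one $S\times S$ stochastic matrix per action. Write $r^a,\pi^a\in\mathbb R^S$ for the action-$a$ entries of a reward and a policy. We use the causal form of MaxEnt IRL (Ziebart, 2010). The expert is the unique policy that satisfies the soft Bellman equation
$$\log\pi^a=r^a-(\mathrm{Id}-\gamma P^a)V\quad\text{for all }a,\text{ for some }V\in\mathbb R^S. \tag{1}$$

Two rewards give the same expert exactly when their difference lies in the shaping subspace $U_P=\{((\mathrm{Id}-\gamma P^a)V)_a:V\in\mathbb R^S\}$. This subspace is the kernel of
$$Lr=L_Pr=\big(r^a-(\mathrm{Id}-\gamma P^a)(\mathrm{Id}-\gamma P^0)^{-1}r^0\big)_{a\ne0}\in\mathbb R^q.$$
Constants lie in every $U_P$, so we fix one entry of $r^0$ at zero. Write $r=(x,v)\in\mathbb R^q\times\mathbb R^n$, where $v$ lists the other entries of $r^0$. The expert then depends on $r$ only through
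$$y=Lr=x-Bv,\qquad B=B(P)\in\mathbb R^{q\times n}. \tag{2}$$
The matrix $B$ is bounded uniformly in $P$. For fixed $P^0$, it is an invertible affine function of the $qn$ free entries of $(P^a)_{a\neq0}$. In particular, $B$ determines $P$ when $P^0$ is public, as it is for a "stay" action.

A demonstration consists of $T\ge1$ consecutive state–action pairs of the expert, started from a fixed distribution $\nu$ with full support. Let $p_{P,r}$ be its law, and let $F(P,y)$ be its Fisher information about $y$. For a set $D$ of $m$ independent demonstrations, let $\xi$ be $\sigma$ times the $y$-gradient of the log-likelihood.

**Lemma 1 (Local regularity).** *Let $Y\subset\mathbb R^q$ be compact. Uniformly over all $P$ and all $y\in Y$, the matrix $F$ is smooth and positive definite, and $\mathbb E|\xi|^4\le C$. There is a bounded estimator $\hat y(P,D)$ with*
$$\mathbb E\hat y=y+O(\sigma^2),\qquad \Pr(|\hat y-y|>t\sigma)\le Ce^{-ct^2},\qquad \mathbb E\,|\xi-F(\hat y-y)/\sigma|^2\to0.$$

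*Proof.* For a positive policy $\pi$, the reward $\log\pi$ satisfies (1) with $V=0$. Hence $\pi\mapsto L\log\pi$ is a bijection from positive policies to $\mathbb R^q$. Its derivative is injective. Indeed, if $\dot\pi^a/\pi^a=(\mathrm{Id}-\gamma P^a)V$ for all $a$, then averaging over $a\sim\pi$ gives $(\mathrm{Id}-\gamma P^\pi)V=0$, so $V=0$. Thus $\pi$ is smooth in $(P,y)$ and has an injective $y$-derivative.

Let $\bar N(s,a)$ be the average number of visits per demonstration. Then
$$F=\sum_{s,a}\mathbb E\bar N(s,a)\,\nabla\log\pi(a|s)\,\nabla\log\pi(a|s)^\top .$$
This is positive definite because $\mathbb E\bar N(s,a)\ge\nu(s)\pi(a|s)$. Uniformity follows from compactness.

Let $\hat\pi$ be the empirical policy. Define $\hat y$ as $L\log\hat\pi$, clipped to a large cube, or as $0$ if a count vanishes. The empirical policy solves $\sum\bar N\nabla\log\pi=0$. Differentiating this equation at $\mathbb E\bar N$ gives
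$$|\hat y-y-\sigma F^{-1}\xi|\le C|\bar N-\mathbb E\bar N|^2 .$$
This holds near $\mathbb E\bar N$, and hence everywhere, since all terms are bounded. As $\sigma\xi$ is linear in $\bar N-\mathbb E\bar N$, Hoeffding's inequality gives the remaining claims. ∎

### 3.2 Problem Formulation

The environments $P_1,\dots,P_K$ are drawn independently from a population $\mu$. Client $i$ knows $P_i$ and holds $m$ demonstrations $D_i$, generated with a common unknown reward $r$.

**Assumption 1 (Joint identifiability).** No nonzero $r\in\mathbb R^d$ satisfies $L_Pr=0$ for $\mu$-almost every $P$.

**Assumption 2 (Diffuse dynamics).** The matrix $B$ has a Lebesgue density.

Assumption 2 implies Assumption 1. It holds whenever $(P^a)_{a\ne0}$ has a density given $P^0$, however concentrated that density is.

We measure transfer to an unseen environment by
$$\mathcal L(\hat r,r)=\mathbb E_{P\sim\mu}\,\mathrm{KL}(p_{P,r}\,\|\,p_{P,\hat r}).$$
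Under Assumption 1, the pooled information $\bar I(r)=\mathbb E[L^\top F(P,Lr)L]$ is positive definite. For bounded $r$ and $h=\hat r-r$,
$$\mathcal L=\tfrac12h^\top\bar I(r)h+O(|h|^3)\ \text{ as }h\to0,\qquad \mathcal L\ge c\min(1,|h|^2)\ \text{ for all }h. \tag{3}$$
The first statement is Taylor's formula. For the second, Pinsker's inequality and the smoothness of $\pi\mapsto L\log\pi$ give $\mathrm{KL}\ge c\min(1,|Lh|^2)$. Now average over $P$ and use compactness of the unit sphere.

In a **one-shot protocol**, client $i$ sends one message $M_i$. It is computed from $P_i$, $D_i$, independent private randomness and public randomness $\omega$. The server computes $\hat r$ from the messages and $\omega$. There are no computational restrictions, and everyone may know $\mu$. We consider two budgets.

- The **size** is at most $\beta$ if each $M_i$ takes at most $\sigma^{-\beta}$ values.
- The **leakage** is at most $\beta$ if the mutual information satisfies $\mathsf I(P_i;M_i\mid\omega)\le\beta\log(1/\sigma)$ for each $i$ and each reward under consideration. Messages may have any length.

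Leakage is measured at a fixed reward because the server is meant to learn that reward.

Fix a reward $r^\circ$ and let $\Theta_\rho=r^\circ+[-\rho,\rho]^d$. Assume that
$$m\to\infty,\qquad K/\log m\to\infty,\qquad K/m\to0. \tag{4}$$
The local minimax risk is
$$\mathcal R=\lim_{\rho\to0}\ \lim_{m\to\infty}\ \inf_{\text{protocols}}\ \sup_{r\in\Theta_\rho}\ \frac{2Km}{d}\,\mathbb E\,\mathcal L(\hat r,r).$$
Every statement about $\mathcal R$ is asserted with both $\liminf_m$ and $\limsup_m$ in place of $\lim_m$. We write $\mathcal R_{\rm size}(\beta)$ and $\mathcal R_{\rm leak}(\beta)$ for the two budgets. Pooling all the data gives $\mathcal R=1$, as shown after Theorem 3.

### 3.3 Standard Tools

We use four published results.

- **Van Trees inequality** (Van Trees, 1968; Gill and Levit, 1995). Consider a smooth model with Fisher information $J(r)$, and a compactly supported $C^1$ prior density with finite Fisher information $J_0$. Every estimator satisfies $\mathbb E(\hat r-r)(\hat r-r)^\top\succeq(\mathbb EJ(r)+J_0)^{-1}$.
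- **Bernstein–von Mises theorem** (van der Vaart, 1998, Theorem 10.1). Suppose an i.i.d. model is differentiable in quadratic mean at $y$, has nonsingular information $F$, and has uniformly consistent tests against the complement of each neighborhood of $y$. Suppose the prior density is continuous and positive at $y$. Then the total variation distance between the posterior and $N(y+\sigma F^{-1}\xi,\sigma^2F^{-1})$ tends to zero in probability.
- **Information dimension** (Rényi, 1959). Let $[B]_\sigma$ be the grid cell of side $\sigma$ containing $B$, and let $\mathsf H$ denote entropy. Put $\dim B=\lim_{\sigma\to0}\mathsf H([B]_\sigma)/\log(1/\sigma)$ when the limit exists. If the bounded matrix $B$ has a density, then $\dim B=qn$.
- **Transport inequality** (Bobkov and Ledoux, 2000). If $p$ is $\lambda$-strongly log-concave on a convex set, then $W_2^2(p',p)\le\frac2\lambda\mathrm{KL}(p'\|p)$ for every $p'$.

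## 4 Methodology

This section describes the protocol that will prove optimal. Write $F_P=F(P,Lr^\circ)$ and $\bar I=\bar I(r^\circ)$. A **design** is a random matrix $\Gamma$, jointly distributed with $P\sim\mu$, such that $0\preceq\Gamma\preceq F_P$. It is the part of its information that a client passes on. Its value is
$$\psi(\Gamma)=\frac1d\operatorname{tr}\Big(\bar I\,\big(\mathbb E[L^\top\Gamma L]\big)^{-1}\Big),$$
with $\psi=\infty$ if the inverse does not exist.

### 4.1 Client-side Learning

Each client computes $\hat y$ and chooses a matrix $W\in\mathbb R^{q\times k}$ in one of two ways.

- **Tuned.** Draw $\Gamma$ from a design, conditionally on $P$. Take $k=\operatorname{rank}\Gamma$ and $WW^\top=\Gamma$.
- **Untuned.** Estimate $F$ from $\lceil m/\log m\rceil$ demonstrations that are not used for $\hat y$. Take a uniformly random set of $k$ columns of its square root. This choice needs neither $\mu$ nor $r^\circ$.

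The client rounds the entries of $W$ to multiples of $1/\log m$. With $\delta=\sigma/\log m$, it then rounds the entries of $W^\top B$ and $W^\top\hat y$ to adjacent multiples of $\delta$, independently and without bias. Call the results $\widetilde B$ and $t$, and put $X=[W^\top,-\widetilde B]$. By (2),
$$t=Xr+e,\qquad e=W^\top(\hat y-y)+(t-W^\top\hat y)+(\widetilde B-W^\top B)v. \tag{5}$$

### 4.2 Aggregation

Only a few digits of $t$ need to be sent. Fix $\varepsilon>0$, and put $R=\lceil\sigma^{-\varepsilon}\rceil$ and $w_l=\delta R^l$. Let $l_0=O(1+1/\varepsilon)$ be the first index with $w_{l_0}\ge1$. Split the clients evenly into groups $1,\dots,l_0$. A client in group $l$ uploads
$$X,\qquad \lfloor t/w_l\rfloor\bmod R^2,\qquad \lfloor t/w_0\rfloor\bmod R^2 .$$
All clients upload at the same time.

### 4.3 Parameter Recovery

The server starts from $\tilde r=0$ and processes $l=l_0,\dots,1$. For each client in group $l$, it finds the integer vector nearest to $X\tilde r/w_l$ that has the received residues. It multiplies these vectors by $w_l$, regresses them on the matrices $X$ by least squares, and takes the result as the new $\tilde r$.

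It then repeats this step with $l=0$ and all clients. Finally it projects the result onto a fixed ball containing the possible rewards.

## 5 Theoretical Results

We first bound the Fisher information of an arbitrary upload. A client cannot distinguish rewards along the flat $\{(\hat y+Bv,v):v\in\mathbb R^n\}$. An informative score function must therefore vary across this flat. Its averages along the flat form a bounded martingale, so they are nearly constant at most scales. At each such scale, the contrast between the two behaviors exposes further digits of the slope $B$.

**Theorem 1 (Rank bound).** *Fix any population $\mu$, a bounded set $\Theta\subset\mathbb R^d$, and $\rho,\varepsilon,\beta>0$. For all large $m$, the following holds for every axis-parallel cube $\mathcal C\subset\Theta$ of side $\rho$ and every upload rule.*

*Let $r$ be uniform on $\mathcal C$ and independent of $(P,\omega)$. Let $J_M(r)$ be the Fisher information of $(M,\omega)$. Call a random matrix $\Gamma$ dominating if*
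$$0\preceq\Gamma\preceq F(P,Lr)\qquad\text{and}\qquad m^{-1}\,\mathbb EJ_M(r)\preceq\mathbb E[L^\top\Gamma L]+\varepsilon\,\mathrm{Id}.$$

*(a) Some dominating $\Gamma$ satisfies*
$$\mathsf H([B]_\sigma\mid M,\omega,r)\le\big(n(q-\mathbb E\operatorname{rank}\Gamma)+\varepsilon\big)\log(1/\sigma).$$

*(b) If Assumption 2 holds and the size is at most $\beta$, some dominating $\Gamma$ has $\operatorname{rank}\Gamma\le\beta/n$ almost surely.*

*Proof.* We include $\omega$ in $M$. We will fix a small $\tau>0$, then a large even integer $\Lambda$, and then let $m\to\infty$. Constants may depend on $\rho$ and $\tau$, except that those in $O(\tau)$ do not depend on $\tau$. They depend on $\Lambda$ only where indicated. All estimates are uniform in the cube and the upload rule.

**(1) A convenient probability space.** Let $\mathbb P$ be the law in the statement, and write $\mathcal C=\mathcal C_x\times\mathcal C_v$. Fix a cube $Y$ that contains $L_P\Theta$ for all $P$.

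Define a second law $\mathbb Q$. Draw $P\sim\mu$, $y\sim\mathrm{Unif}(Y)$ and $v\sim\mathrm{Unif}(\mathcal C_v)$ independently. Generate $D$ from $(P,y)$, generate $M$, and set $r=(y+Bv,v)$. Given $(P,v)$, the event $\mathcal E=\{r\in\mathcal C\}$ has the constant probability $\alpha=\operatorname{vol}\mathcal C_x/\operatorname{vol}Y$. Hence $\mathbb P=\mathbb Q(\cdot\mid\mathcal E)$. Under $\mathbb Q$, the vector $v$ is independent of $\mathcal T=(P,D,M)$.

Let $\tilde F$ be $F(P,\hat y)$ with entries rounded to multiples of $1/\log m$. Apply the Bernstein–von Mises theorem for each $P$ and each interior $y$, with tests supplied by Lemma 1, and integrate. The posterior of $y$ given $(P,D)$ is then within $o(1)$ of $N(\hat y,\sigma^2\tilde F^{-1})$ in expected total variation.

Couple these two laws maximally, given $(P,D)$ and independently of $(M,v)$. This produces $\zeta\sim N(0,\mathrm{Id}_q)$, independent of $(\mathcal T,v)$, such that
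$$\mathbb Q\big(y\ne\hat y-\sigma\tilde F^{-1/2}\zeta\big)=o(1),\qquad \mathbb E_{\mathbb Q}|\xi-\tilde F^{1/2}\zeta|=o(1). \tag{6}$$
The second statement follows from the first and Lemma 1.

For fixed $m$, likelihood ratios of the data are bounded and smooth in $r$ on compact sets. So the score of $M$, multiplied by $\sigma$, is $h(M,r)=\mathbb E_{\mathbb P}[L^\top\xi\mid M,r]$. Define $g=h$ when $r\in\mathcal C$ and $|h|\le1/\tau$, and $g=0$ otherwise. Put $J'=\mathbb E_{\mathbb P}[gg^\top]$. Since $\mathbb E|h|^4$ is bounded,
$$m^{-1}\mathbb EJ_M=J'+O(\tau),\qquad \alpha J'=\mathbb E_{\mathbb Q}[gg^\top]=\mathbb E_{\mathbb Q}[g\,\xi^\top L]. \tag{7}$$

**(2) A martingale along the flat.** With $\mathbb E_\zeta$ denoting integration over $\zeta$ alone, define
$$\begin{aligned}
G(x,w)&=\mathbb E_\zeta\,g(M,\,x-\sigma\tilde F^{-1/2}\zeta,\,w),\\
u(w)&=G(\hat y+Bw,\,w),\\
Z(w)&=\mathbb E_\zeta\big[g(M,\,\hat y+Bw-\sigma\tilde F^{-1/2}\zeta,\,w)\,\zeta^\top\big].
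\end{aligned}$$
The function $G$ depends only on $(M,\tilde F)$. Differentiating the Gaussian kernel gives
$$|G|+\sigma|\partial_xG|+\sigma^2|\partial_x^2G|\le C,\qquad \sigma\,\partial_xG(\hat y+Bw,w)=-Z(w)\tilde F^{1/2}. \tag{8}$$

Let $N=\lfloor\log_\Lambda(1/\sigma)\rfloor$. For $0\le j\le N$, partition $\mathcal C_v$ into cubes of side $\rho\Lambda^{-j}$, and let $Q_j$ be the one containing $v$. Let $u_j$ and $Z_j$ be the averages of $u$ and $Z$ over $Q_j$. Under $\mathbb Q$, they form a bounded martingale for the filtration $\mathcal F_j$ generated by $(\mathcal T,Q_j)$.

Call a level $j<N$ *quiet* if
$$\mathbb E_{\mathbb Q}\big[\,|u_{j+1}-u_j|^2+|Z_{j+1}-Z_j|^2\ \big|\ \mathcal F_j\big]\le\Lambda^{-4}.$$
Martingale increments are orthogonal. So the expected number of levels that are not quiet is at most $C\Lambda^4$ under $\mathbb Q$, and hence also under $\mathbb P$.

Let $\Pi_j$ project onto the right singular vectors of $Z_j$ with singular value above $\tau$. With $F=F(P,y)$, put
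$$k_j=\operatorname{rank}\Pi_j,\qquad \Gamma_j=F^{1/2}\Pi_jF^{1/2}.$$

**(3) Every stopping time gives a dominating matrix.** Let $j\le N$ be a stopping time. Let $\tilde g=g(M,\hat y+Bv-\sigma\tilde F^{-1/2}\zeta,v)$. By (6), $\tilde g=g$ with probability $1-o(1)$. Also $\mathbb E_{\mathbb Q}[\tilde g\zeta^\top\mid\mathcal F_j]=Z_j=Z_j\Pi_j+O(\tau)$. Thus (6) and (7) give
$$\alpha J'=\mathbb E_{\mathbb Q}[Z_j\tilde F^{1/2}L]+o(1)=\mathbb E_{\mathbb Q}[g\,\zeta^\top\Pi_j\tilde F^{1/2}L]+O(\tau)+o(1).$$
Test this identity on a unit vector $a$. Use $st\le(s^2+t^2)/2$ and the fact that $g=0$ outside $\mathcal E$. After rearranging,
$$\alpha\,a^\top J'a\le\mathbb E_{\mathbb Q}\big[\mathbf 1_{\mathcal E}\,(\zeta^\top\Pi_j\tilde F^{1/2}La)^2\big]+O(\tau)+o(1).$$

The event $\mathcal E'=\{(\hat y+Bv,v)\in\mathcal C\}$ differs from $\mathcal E$ with probability $o(1)$, because $y$ is uniform given $(P,v)$ and $\hat y-y\to0$. Replace $\mathcal E$ by $\mathcal E'$. Everything except $\zeta$ is now a function of $(\mathcal T,v)$, so we can integrate $\zeta$ out. Then change $\mathcal E'$ back to $\mathcal E$ and $\tilde F$ to $F$. For small $\tau$ and large $m$, we obtain
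$$m^{-1}\mathbb EJ_M\preceq\mathbb E_{\mathbb P}[L^\top\Gamma_jL]+\tfrac\varepsilon2\,\mathrm{Id}. \tag{9}$$

**(4) Every quiet level reveals digits of $B$.** Put $k_j'=k_j$ at quiet levels and $k'_j=0$ at the others. Give each outcome the label
$$\ell=\big(\tilde F,\ \lfloor\Lambda^2(\hat y-y)/\sigma\rfloor,\ k'_0,\dots,k'_{N-1}\big).$$
We claim that, once $(M,r,\ell)$ is fixed, the number of possible values of $[B]_\sigma$ is at most
$$C_\Lambda\,C^N\,\Lambda^{\,n\sum_{j<N}(q-k_j')}. \tag{10}$$

Consider the nested grids in $\mathbb R^{q\times n}$ with sides $\delta_j=\sigma\Lambda^{j-1}$, for $-1\le j<N$. Fix $j\ge0$ with $k_j'>0$. Take two outcomes with the same $(M,r,\ell)$ whose matrices $B$ and $B^*$ lie in one $\delta_j$-cell. They share $G$, $\tilde F$ and $Q_j$, and level $j$ is quiet for both. Set
$$\Delta=\tilde F^{1/2}(B-B^*)\,\rho\Lambda^{-j}/\sigma,\qquad t(w)=(w-v)/(\rho\Lambda^{-j}).$$
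Then $|\Delta|\le C/\Lambda$, and $|t|\le C$ on $Q_j$.

The two outcomes have the same $x=y+Bv$ and the same label. Hence
$$(\hat y^*+B^*w)-(\hat y+Bw)=(B^*-B)(w-v)+O(\sigma\Lambda^{-2}).$$
Taylor's formula and (8) give, for $w\in Q_j$,
$$u^*(w)-u(w)=Z(w)\,\Delta\,t(w)+O(\Lambda^{-2}). \tag{11}$$

Let $\phi_i(w)$ be the sign of the $i$th coordinate of $w$ relative to the center of $Q_j$. It has mean zero on $Q_j$. It is constant on each child cube because $\Lambda$ is even. Multiply (11) by $\phi_i$ and average over $Q_j$.

- The left side is $O(\Lambda^{-2})$, because both outcomes are quiet.
- On the right, replacing $t$ by its average on each child costs $O(|\Delta|/\Lambda)=O(\Lambda^{-2})$.
- We may then replace $Z$ by its child averages at no cost. By quietness, replacing these by $Z_j$ costs $O(\Lambda^{-2})$.

The average of $\phi_it$ is one quarter of the $i$th coordinate vector. So every column of $Z_j\Delta$ is $O(\Lambda^{-2})$. By the definition of $\Pi_j$, this gives
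$$|\Pi_j\tilde F^{1/2}(B-B^*)|\le C\delta_{j-1}.$$

Hold the first outcome fixed. Every possible $B^*$ in its $\delta_j$-cell lies within $C\delta_{j-1}$ of one affine subspace of codimension $nk'_j$. By volume, at most $C\Lambda^{n(q-k_j')}$ children of the cell can occur. This bound is trivial when $k_j'=0$.

Since $\delta_{N-1}\ge\Lambda^{-3}$, there are at most $C_\Lambda$ cells at the top level. Multiplying over levels bounds the number of $\delta_{-1}$-cells. These refine the $\sigma$-cells, which proves (10).

**(5) Conclusion.** By Lemma 1, $\mathsf H(\ell)\le N\log(q+1)+o(\log m)$ under $\mathbb P$. Choose the deterministic $j<N$ that minimizes $\mathbb E_{\mathbb P}k_j$. From (10) and the bound on the number of levels that are not quiet,
$$\mathsf H([B]_\sigma\mid M,r)\le\Big(n(q-\mathbb E_{\mathbb P}k_j)+\frac{C}{\log\Lambda}+o(1)\Big)\log\frac1\sigma .$$
For large $\Lambda$, this and (9) prove (a) with $\Gamma=\Gamma_j$.

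For (b), let $k=\lfloor\beta/n\rfloor$. We may assume $k<q$. Let $j$ be the first level below $N$ with $k_j\le k$, and let $j=N$ if there is none. We show that $\mathbb P(j=N)\to0$.

Discard outcomes that have more than $\sqrt N$ levels that are not quiet, or that have $|\hat y-y|>\sigma\log m$. These have probability $o(1)$. Fix $(r,\omega)$. The remaining outcomes have at most $\sigma^{-\beta-o(1)}(q+1)^N$ values of $(M,\ell)$. Those with $j=N$ satisfy $\sum_ik_i'\ge(k+1)(N-\sqrt N)$. By (10), their matrices $B$ lie in a set of volume at most
$$\sigma^{\,n(k+1)-\beta-C/\log\Lambda-o(1)} .$$
For large $\Lambda$ this tends to zero, since $n(k+1)>\beta$.

Under $\mathbb P$, the matrix $B$ has a density and is independent of $(r,\omega)$. Hence $\mathbb P(j=N)\to0$. By (9), the matrix $\Gamma=\Gamma_j\mathbf 1_{\{j<N\}}$ is dominating, and its rank is at most $k$. ∎

Theorem 1 charges $n$ units for each unit of rank. The protocol of Section 4 pays that price.

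**Theorem 2 (Performance of the protocol).** *Suppose Assumption 1 and (4) hold.*

*(a) For a design with $\psi(\Gamma)<\infty$ and $\rho\le1$, the tuned protocol satisfies*
$$\limsup_m\sup_{\Theta_\rho}\tfrac{2Km}{d}\,\mathbb E\mathcal L\le(1+C\rho)\,\psi(\Gamma).$$

*(b) For $1\le k\le q$ and any given bounded set $\Theta$, the untuned protocol satisfies*
$$\limsup_m\sup_\Theta\tfrac{2Km}{d}\,\mathbb E\mathcal L\le q/k.$$

*For large $m$, the size is at most $n\max k+5q\varepsilon$. The leakage is at most*
$$\min\{\,n\,\mathbb Ek,\ \mathsf H([B]_\sigma)/\log(1/\sigma)\,\}+5q\varepsilon.$$

*Proof.* Given $k$, the matrix $W$ takes $m^{o(1)}$ values, $\widetilde B$ takes at most $(C/\delta)^{nk}$ values, and the residues take $R^{4k}$ values. Given also $W$ and $[B]_\sigma$, the matrix $\widetilde B$ takes only $m^{o(1)}$ values. Since leakage is bounded by the entropy of the upload, the cost bounds follow.

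Put $J=\mathbb E[X^\top X]$, whose smallest eigenvalue is bounded below in both cases. By Hoeffding's inequality, (4) and Lemma 1, the following hold with probability $1-O(m^{-3})$:

- in every group, the average of $X^\top X$ is $J+o(1)$;
- every client has $|e|\le\sigma\log m\le w_1$.

On this event, suppose $|\tilde r-r|\le Cw_{l+1}$ before stage $l$. This is true at the start. Then $|X\tilde r/w_l-\lfloor t/w_l\rfloor|\le CR<R^2/2$, so the residues are decoded correctly. For $l\ge1$, least squares gives $|\tilde r-r|\le Cw_l$. There are boundedly many stages, so by induction the last stage recovers every $t$ exactly. Its error is $(\sum X^\top X)^{-1}\sum X^\top e$.

By (5), Lemma 1 and the unbiased rounding,
$$\mathbb E[X^\top e]=O(\sigma^2),\qquad m\,\mathbb E[X^\top ee^\top X]=\Sigma+o(1),$$
where $\Sigma=\mathbb E[L^\top WW^\top F^{-1}WW^\top L]$ and $F=F(P,Lr)$. With (3), this gives
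$$2Km\,\mathbb E\mathcal L\le\operatorname{tr}\big(\bar I(r)J^{-1}\Sigma J^{-1}\big)+O(K/m)+o(1).$$

In case (a), $J\to\mathbb E[L^\top\Gamma L]$. Also $\Gamma\preceq(1+C\rho)F$, so $\Sigma\preceq(1+C\rho)J+o(1)$. In case (b), both $J$ and $\Sigma$ tend to $\frac kq\bar I(r)$. ∎

Combining the two theorems gives the main result. Define
$$\begin{aligned}
\Psi_{\rm size}(\beta)&=\inf\{\psi(\Gamma):\ n\operatorname{rank}\Gamma\le\beta\ \text{almost surely}\},\\
\Psi_{\rm leak}(\beta)&=\inf\{\psi(\Gamma):\ n\,\mathbb E\operatorname{rank}\Gamma\le\beta\}.
\end{aligned}$$

**Theorem 3 (Exact trade-off).** *Suppose Assumption 2 and (4) hold. For every reward $r^\circ$ and every $\beta>0$,*
$$\mathcal R_{\rm leak}(\beta)=\Psi_{\rm leak}(\beta)\qquad\text{and}\qquad\mathcal R_{\rm size}(\beta)\ge\Psi_{\rm size}(\beta).$$
*The second relation is an equality whenever $\beta$ is not a multiple of $S-1$. In particular, $\mathcal R_{\rm size}(\beta)=\infty$ for $\beta<S-1$.*

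*Proof.* Replacing $\Gamma$ by $0$ with probability $\eta$ multiplies its mean rank by $1-\eta$ and divides its value by $1-\eta$. Hence $\Psi_{\rm leak}$ is continuous on $(0,\infty)$. The function $\Psi_{\rm size}$ is constant between consecutive multiples of $n$. The upper bounds now follow from Theorem 2 with small $\varepsilon$.

For the lower bounds, let $\rho$ be small. By (3), replacing $\hat r$ by $r^\circ$ whenever $|\hat r-r^\circ|>C\rho$ cannot increase the loss. So we may assume that
$$\mathcal L\ge\tfrac12(1-C\rho)\,(\hat r-r)^\top\bar I\,(\hat r-r).$$

As the prior, take the uniform law on $\Theta_{\rho/2}$ convolved with a smooth density on $[-\rho/2,\rho/2]^d$ that has finite Fisher information. This prior also has finite Fisher information. It is a mixture of uniform laws on cubes of side $\rho$ inside $\Theta_\rho$.

Apply Theorem 1 to each client and each cube. Under the size budget, part (b) gives $n\operatorname{rank}\Gamma\le\beta$. Under the leakage budget,
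$$\beta\log(1/\sigma)\ge\mathsf H([B]_\sigma)-\mathsf H([B]_\sigma\mid M,\omega,r).$$
So for large $m$, part (a) gives
$$n\,\mathbb E\operatorname{rank}\Gamma\le\beta+(qn-\dim B)+2\varepsilon. \tag{12}$$
Here $\dim B=qn$ by Assumption 2.

In both cases $\Gamma/(1+C\rho)$ is a design, and the rank constraints are preserved under mixtures. Given $\omega$ the uploads are independent, so their Fisher informations add. The van Trees inequality now yields, for large $m$,
$$\frac{2Km}{d}\,\mathbb E\mathcal L\ge\frac{1-C\rho}{d}\operatorname{tr}\big(\bar I\,(J+2\varepsilon\,\mathrm{Id})^{-1}\big),$$
where $J=\mathbb E[L^\top\Gamma L]$ for some design that obeys the relevant rank constraint.

Let $\varepsilon\to0$. Along any sequence on which the trace stays bounded, $J+2\varepsilon\,\mathrm{Id}\succeq c\,\mathrm{Id}$. Removing $2\varepsilon\,\mathrm{Id}$ then changes the trace by a factor $1+O(\varepsilon)$. The lower limit is therefore at least $(1-C\rho)\Psi(\beta)$, including when $\Psi(\beta)=\infty$. Finally let $\rho\to0$. ∎

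Without a budget we always have $J_M\preceq m\bar I(r)$, so the same argument gives $\mathcal R\ge1$. Theorem 2 with $k=q$ attains this value. Thus $\Psi$ is the factor lost relative to pooling all kernels and demonstrations. We now estimate it.

**Corollary 4 (The price of withholding the dynamics).** *Suppose Assumption 1 and (4) hold.*

*(a) Suppose $F_P\preceq\kappa\,\mathbb EF_P$ almost surely. Put $k=\beta/n$ for leakage and $k=\lfloor\beta/n\rfloor$ for size. If $0<k\le q$, then*
$$\frac{q}{2\kappa k}\le\Psi(\beta)\le\frac qk .$$

*(b) For either budget, $\Psi(\beta)=1$ if and only if $\beta\ge qn=S(S-1)(A-1)$.*

*(c) Suppose $\dim B$ exists. No density is needed. Then $\mathcal R_{\rm leak}(\beta)=1$ for $\beta>\dim B$, and $\mathcal R_{\rm leak}(\beta)>1$ for $0<\beta<\dim B$.*

*Proof.* (a) Let $\Pi$ be a random coordinate projection with $\mathbb E\Pi=\frac kq\mathrm{Id}$, of rank exactly $k$ when $k$ is an integer. The design $F_P^{1/2}\Pi F_P^{1/2}$ has value $q/k$.

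For any design, the upper-left $q\times q$ blocks of $J=\mathbb E[L^\top\Gamma L]$ and of $\bar I$ are $\mathbb E\Gamma$ and $\bar F=\mathbb EF_P$. If $J$ is invertible, then $J^{-1}\succeq\operatorname{diag}((\mathbb E\Gamma)^{-1},0)$. By Cauchy–Schwarz,
$$d\,\psi(\Gamma)\ge\operatorname{tr}\big(\bar F(\mathbb E\Gamma)^{-1}\big)\ge\frac{q^2}{\mathbb E\operatorname{tr}(\bar F^{-1}\Gamma)}\ge\frac{q^2}{\kappa k}.$$
Now use $d<2q$.

(b) The design $F_P$ has value $1$, and every design has $J\preceq\bar I$. Suppose $\mathbb E\operatorname{rank}\Gamma\le q-\eta$. Then $\operatorname{tr}(\bar I-J)\ge\mathbb E\operatorname{tr}(F_P-\Gamma)\ge c\eta$. It follows that
$$d\,\psi(\Gamma)\ge d+\operatorname{tr}\big(\bar I^{-1}(\bar I-J)\big)\ge d+c'\eta.$$

(c) The first claim is Theorem 2 with $k=q$. For the second, the leakage lower bound in Theorem 3 used Assumption 2 only to evaluate $\dim B$ in (12). In general it gives $\mathcal R_{\rm leak}(\beta)\ge\Psi_{\rm leak}(\beta+qn-\dim B)$. Now apply (b). ∎

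The constant $\kappa$ can be taken to tend to $1$ as the support of $\mu$ shrinks to a point. So the price does not vanish when the environments are nearly alike. A reward vector sent with $O(\log m)$ bits per entry has size $O(SA)$, which buys $O(A)$ equations. Under Assumption 2, every rule for fusing such vectors loses a factor $\Omega(S/\kappa)$, whether or not it uses optimal transport.

These results hold $S$ and $A$ fixed as $m$ grows. The next theorem shows that the scale $S^2A$ already appears at polynomial sample sizes.

**Theorem 5 (Finite-sample bound).** *Let $S\ge4$, $A\ge2$, $\gamma=1/2$ and $T=1$, and let $\nu$ be uniform. There is a population such that, for all $K,b\ge1$ and $m\ge(SA)^{11}$, every one-shot protocol with $b$-bit uploads satisfies*
$$\sup_{\|r\|_\infty\le1}\mathbb E\,\mathcal L(\hat r,r)\ge c\,\frac{SA}{Km}\cdot\frac{S^2A}{b},$$
*where $c>0$ is an absolute constant.*

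*Proof.* All constants here are absolute. We reuse the letters $x,v,y,B$ for a smaller model, and again include $\omega$ in $M$.

**(1) The population.** Let $n'=\lfloor S/4\rfloor$. There are $2n'$ absorbing states $j^\pm$, in which every action has reward $\pm v_j$. In each other state, $\lfloor A/2\rfloor$ actions are *active* and the rest are *passive*. Match each active action with its own passive partner. The number of active state–action pairs is $q'\in[SA/6,SA/2]$.

A passive action has reward $0$ and leads to a uniform absorbing state. The active pair $i$ has reward $x_i$ and leads to $j^\pm$ with probability $\frac1{2n'}\mp\frac12B_{ij}$. The entries $B_{ij}$ are independent and uniform on $[-\epsilon,\epsilon]$, where $\epsilon=1/(SA)$.

By (1), passive actions have logit $0$ and active actions have logits $y=x-Bv$. The law of $D$ depends only on $y$. Let $v$ be the $j$th coordinate vector, where $j$ is uniform and is revealed to the server only. Then $y=x-B_j$, where $B_j$ is the $j$th column of $B$.

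**(2) Reduction to mutual information.** Put $\lambda=m/(SA)$. We show that the trace of an upload's Fisher information about $x$ is at most $C\lambda b/S$, when averaged over $j$ and over any unit cube $\mathcal C\subset[-1,1]^{q'}$.

Enlarge $\mathcal C$ by $\epsilon$ on every side to obtain $Y$. Draw $y\sim\mathrm{Unif}(Y)$ independently of $(B,j)$, and set $x=y+B_j$. The event $x\in\mathcal C$ has probability $(1+2\epsilon)^{-q'}\ge1/e$. Conditioning on it gives the true model. So, with $\xi$ now the unnormalized score, it suffices to bound $\mathbb E|\mathbb E[\xi\mid M,x,j,D]|^2$ under the new law.

Except with probability $2Se^{-m/(8S)}$, every state is sampled between $m/(2S)$ and $2m/S$ times. In that case the Hessian of the negative log-likelihood on $Y$ lies between $c\lambda\,\mathrm{Id}$ and $C\lambda\,\mathrm{Id}$. This is because each action has probability of order $1/A$, and the passive actions have total probability at least $c$.

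The posterior of $y$ given $D$ is then $c\lambda$-strongly log-concave, and $\xi$ is $C\lambda$-Lipschitz in $y$. The exceptional event contributes at most $C$, since $|\xi|\le2m$. The transport inequality gives
$$\mathbb E\big|\mathbb E[\xi\mid M,x,j,D]\big|^2\le C\lambda\,\mathsf I(y;M,x,j\mid D)+2\,\mathbb E\big|\mathbb E[\xi\mid D]\big|^2+C. \tag{13}$$

To bound the middle term, let $\chi(y_i)$ vanish at both ends of its interval and rise linearly to $1$ within distance $\lambda^{-1/3}$. Integration by parts gives $|\mathbb E[\xi_i\chi\mid D]|\le\lambda^{1/3}$. Since $\mathbb E[\xi_i^2\mid y]\le C\lambda$, we also have $\mathbb E[\xi_i^2(1-\chi)^2]\le C\lambda^{2/3}$. So the middle term is at most $Cq'\lambda^{2/3}\le C\lambda/S$.

**(3) A direct sum over columns.** Given $D$, the vector $y$ is independent of $(B,M,j)$. Let $\mathsf h$ denote differential entropy. For each fixed $j$ and any estimator $\hat y(D)$,
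$$\begin{aligned}
\mathsf I(y;M,y+B_j\mid D)&=\mathsf h(y+B_j\mid M,D)-\mathsf h(B_j\mid M,D)\\
&\le\big[\mathsf h(y-\hat y+B_j)-\mathsf h(B_j)\big]+\mathsf I(B_j;M,D).
\end{aligned}$$
The columns are independent of each other and of $(D,\omega)$. Hence $\sum_j\mathsf I(B_j;M,D)\le b\log2$.

Let $\hat y_i$ be the log-ratio of the counts of pair $i$ and its partner, clipped to $[-2,2]$, or $0$ if a count vanishes. Both counts are binomial with means of order $\lambda$, so $\mathbb E|\hat y_i-y_i|\le C\lambda^{-1/2}$.

Compare each coordinate of $y-\hat y+B_j$ with the density proportional to $e^{-(|t|-\epsilon)_+/\eta}$. This bounds the bracket by $q'(\eta/\epsilon+C\lambda^{-1/2}/\eta)$. The best $\eta$ gives $C(SA)^{3/2}\lambda^{-1/4}\le C/S$. Averaging over $j$ shows that (13) is at most $C\lambda b/S$.

**(4) Back to the loss.** Give each $x_i$ an independent prior: the uniform law on $[-\frac12,\frac12]$ convolved with the density $2\cos^2(\pi t)$ on that interval. The van Trees and Jensen inequalities give
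$$\mathbb E|\hat x-x|^2\ge\frac{q'^2}{CK\lambda b/S+Cq'}\ge c\,\frac{q'^2S}{K\lambda b}. \tag{14}$$

Under any reward $\hat r$, the log-odds of the active actions against their partners have the form $\hat x-B\hat v$. Neither $\hat x$ nor $\hat v$ depends on the test environment, because the values of absorbing states do not.

The KL divergence dominates the squared Hellinger distance, and every true state–action probability is at least $c/(SA)$. Therefore
$$\mathcal L\ge\frac c{SA}\sum_i\mathbb E_B\min\big\{1,(\hat x-x-B(\hat v-v))_i^2\big\}\ge\frac{c}{2SA}\sum_i\min\{1,(\hat x_i-x_i)^2\}.$$
The last step uses the symmetry of $B$. Apply (14) to $\hat x$ clipped to $[-1,1]^{q'}$. ∎

We finally return to the uploads of Millard and Baheri (2026), in our tabular model. With exact demonstrations and a vanishing ridge penalty, client $i$ learns the minimum-norm reward that explains its expert. This is the orthogonal projection $\theta_i$ of $r$ onto $U_{P_i}^\perp$. For this statement we normalize rewards to have sum zero.

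**Proposition 6 (Barycenters and circumcenters).** *Suppose Assumption 2 holds and $r\ne0$.*

*(a) Fix a ground metric, a valid positivity shift, and a kernel $P^\circ$ with $r\not\perp U_{P^\circ}$. Suppose $\mu$ is supported close enough to $P^\circ$. Then both the mean of the $\theta_i$ and their unregularized Wasserstein barycentric fusion have loss bounded away from zero, uniformly in $K$.*

*(b) If $K\ge d$, then almost surely $r$ is the only zero-sum solution of*
$$\langle\theta_i,r\rangle=|\theta_i|^2,\qquad i=1,\dots,K.$$
*Equivalently, $r$ is twice the circumcenter of $0,\theta_1,\dots,\theta_K$.*

*Proof.* (a) All uploads are close to the projection $\theta^\circ\neq r$ defined by $P^\circ$, and so is their mean. Let $p_i$ and $p^\circ$ be the shifted and normalized vectors, which share one normalizing constant. Optimality of the barycenter $\bar p$ and the triangle inequality give $W_2(\bar p,p^\circ)\le2\max_iW_2(p_i,p^\circ)$. Undoing the normalization shows that the fused reward is also close to $\theta^\circ$. Now use (3).

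(b) The equations say that $r-\theta_i\perp\theta_i$, so $r$ solves them. Fix a nonzero zero-sum vector $w$. Then $\langle w,\theta_i\rangle$ is a rational function of $B$.

Suppose it vanished identically. By density, $w^\top\Pi r=0$ for every rank-$q$ orthogonal projection $\Pi$ on the zero-sum space. These projections span the symmetric operators, so $wr^\top+rw^\top=0$, which is impossible.

Hence $\theta_i$ lies in any fixed proper subspace with probability zero. By induction, $\theta_1,\dots,\theta_d$ are almost surely linearly independent. ∎

Each minimum-norm reward thus carries one exact linear equation for the true reward. The server can recover $r$ by solving these equations, even when averaging fails.

## 6 Discussion

Keeping trajectories on the device does not keep the environment private. Under the assumptions of Corollary 4(c), a one-shot protocol that matches pooled data must leak, to first order, as much as sending the shaping subspace at precision $m^{-1/2}$. This covers sparse dynamics and families with a few physical parameters. Under Assumption 2, Theorem 3 gives the exact price of disclosing less.

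The results have limits.

- The exact constants are local and asymptotic, and the proof of Theorem 1 gives no useful rate of convergence. Theorem 5 is finite-sample but concerns one population.
- For populations without a density, we find the leakage threshold but not the whole curve.
- Rewards are tabular. A small feature class that every client can identify alone has no private null space, and the obstruction does not apply to it.
- The bounds concern a single round. The leakage bounds also exclude secret randomness shared among clients, as used in secure aggregation. The size bounds remain valid there, since giving that randomness to the server can only help it.

## 7 Conclusion

This paper determined the local asymptotic limits of one-shot federated MaxEnt IRL for tabular rewards and diffuse dynamics. Each reward direction costs one row of the transition kernel, both in message length and in disclosed information. Sending a few rounded linear equations attains this limit. Natural next questions are the full curve for structured dynamics and the corresponding trade-off over several rounds.

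## References

- Y. Arjevani and O. Shamir. Communication complexity of distributed convex learning and optimization. *NeurIPS*, 2015.
- Z. Bar-Yossef, T. S. Jayram, R. Kumar, and D. Sivakumar. An information statistics approach to data stream and communication complexity. *J. Comput. Syst. Sci.*, 2004.
- L. P. Barnes, Y. Han, and A. Özgür. Lower bounds for learning distributions under communication constraints via Fisher information. *JMLR*, 2020.
- L. P. Barnes and A. Özgür. Fisher information and mutual information constraints. arXiv:2102.05802, 2021.
- R. Behling, J. Y. Bello Cruz, and L.-R. Santos. Circumcentering the Douglas–Rachford method. *Numerical Algorithms*, 2018.
- S. Bobkov and M. Ledoux. From Brunn–Minkowski to Brascamp–Lieb and to logarithmic Sobolev inequalities. *GAFA*, 2000.
- T. T. Cai and H. Wei. Distributed Gaussian mean estimation under communication constraints: optimal rates and communication-efficient algorithms. *JMLR*, 2024.
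- H. Cao, S. Cohen, and Ł. Szpruch. Identifiability in inverse reinforcement learning. *NeurIPS*, 2021.
- Y. Dagan, G. Kur, and O. Shamir. Space lower bounds for linear prediction in the streaming model. *COLT*, 2019.
- R. Gill and B. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1995.
- T. S. Han and S. Amari. Statistical inference under multiterminal data compression. *IEEE Trans. Inf. Theory*, 1998.
- M. Hochman. On self-similar sets with overlaps and inverse theorems for entropy. *Annals of Mathematics*, 2014.
- Z.-Q. Luo and J. Tsitsiklis. Data fusion with minimal communication. *IEEE Trans. Inf. Theory*, 1994.
- D. Millard and A. Baheri. Can optimal transport improve federated inverse reinforcement learning? arXiv:2601.00309, 2026.
- A. Ng, D. Harada, and S. Russell. Policy invariance under reward transformations. *ICML*, 1999.
- X. Pan, W. Wang, X. Zhang, B. Li, J. Yi, and D. Song. How you act tells a lot: privacy-leakage attack on deep reinforcement learning. arXiv:1904.11082, 2019.
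- A. Rényi. On the dimension and entropy of probability distributions. *Acta Math. Acad. Sci. Hungar.*, 1959.
- P. Rolland, L. Viano, N. Schürhoff, B. Nikolov, and V. Cevher. Identifiability and generalizability from multiple experts in inverse reinforcement learning. *NeurIPS*, 2022.
- A. Schlaginhaufen and M. Kamgarpour. Towards the transferability of rewards recovered via regularized inverse reinforcement learning. arXiv:2406.01793, 2024.
- A. Schlaginhaufen and M. Kamgarpour. Fast rates for inverse reinforcement learning. arXiv:2605.14599, 2026.
- A. van der Vaart. *Asymptotic Statistics*. Cambridge University Press, 1998.
- H. L. Van Trees. *Detection, Estimation, and Modulation Theory, Part I*. Wiley, 1968.
- S. Vempala, R. Wang, and D. Woodruff. The communication complexity of optimization. *SODA*, 2020.
- V. Villin, T. Freihaut, A. Schlaginhaufen, C. Dimitrakakis, M. Kamgarpour, and G. Ramponi. Inferring transferable rewards via active inverse reinforcement learning. arXiv:2611.03296, 2026.
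- A. Wyner and J. Ziv. The rate-distortion function for source coding with side information at the decoder. *IEEE Trans. Inf. Theory*, 1976.
- J. Zahl. Unions of lines in $\mathbb R^n$. *Mathematika*, 2023.
- Y. Zhang, J. Duchi, M. Jordan, and M. Wainwright. Information-theoretic lower bounds for distributed statistical estimation with communication constraints. *NeurIPS*, 2013.
- B. Ziebart. *Modeling Purposeful Adaptive Behavior with the Principle of Maximum Causal Entropy*. PhD thesis, Carnegie Mellon University, 2010.
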